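# A Sharp Denjoy–Carleman Condition for the Cyclic Split Common Fixed Point Algorithm with an Unbounded Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Cui (Math. Model. Anal., 18(4):537–542, 2013) showed that the cyclic algorithm for the split common fixed point problem converges without continuity of the demicontractive mappings. We remove the continuity of the linear operator $A$, which is only assumed closed and densely defined. The starting point and the mappings are required to obey smoothness bounds, relative to $A$, given by a nondecreasing sequence $\{\mu_k\}$. Under demiclosedness and a density condition, the algorithm with self-adaptive steps converges weakly whenever $\sum\mu_k^{-2}=\infty$. For every $\{\mu_k\}$ with a finite sum, there is such a problem on which no sequence of step sizes works. The same threshold governs steepest descent for linear equations. If arbitrary explicit algorithms are admitted, the threshold becomes $\sum\mu_k^{-1}=\infty$.

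**Keywords:** split common fixed point problem, demicontractive mapping, unbounded operator, quasi-analytic vector.

**AMS Subject Classification:** 47J25; 47H09; 65K10.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A$ be a linear operator from $H_1$ to $H_2$. The *split feasibility problem* [7] asks for a point of a closed convex set whose image under $A$ lies in a second such set. Its standard solver is Byrne's CQ algorithm [3]. Censor and Segal [8] replaced the two sets by fixed point sets. The resulting *split common fixed point problem* (SCFP) is to find

$$x\in\bigcap_{i=1}^p \mathrm{Fix}(U_i)\quad\text{with}\quad Ax\in\bigcap_{j=1}^s\mathrm{Fix}(T_j). \tag{1.1}$$

Moudafi [13] treated demicontractive mappings for $p=s=1$. For general $p$ and $s$, Tang, Peng and Liu [15] studied the cyclic algorithm

$$\begin{cases} r_n=(I-T_{\mathrm j(n)})Ax_n,\\ u_n=x_n-\gamma_nA^*r_n,\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nU_{\mathrm i(n)}u_n,\end{cases} \tag{1.2}$$

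where $\mathrm i(n)=(n \bmod p)+1$, $\mathrm j(n)=(n\bmod s)+1$ and the step $\gamma_n$ is constant. Wang and Cui [16] then showed that the mappings $U_i$ and $T_j$ need not be continuous.

One continuity assumption remains in [16]. The operator $A$ is bounded, and the step is of order $\|A\|^{-2}$. This excludes constraints on the derivatives of an unknown function in $L^2$. The norm of $A$ disappears from the algorithm if one takes

$$\gamma_n=\rho\,\frac{\|r_n\|^2}{\|A^*r_n\|^2}\qquad(\gamma_n=1\text{ if }r_n=0), \tag{1.3}$$

a step of the kind used in [9, 12]; see also [6]. We shall also use a nonincreasing variant, with $\gamma_{-1}>0$ and $c/0:=\infty$:

$$\gamma_n=\min\Big\{\gamma_{n-1},\ \rho\,\frac{\|r_n\|^2+4^{-n}}{\|A^*r_n\|^2}\Big\}. \tag{1.4}$$

Both formulas make sense for unbounded $A$ as long as the iterates are smooth. The convergence proofs in [6, 9, 12], however, need $\|A\|<\infty$ to keep the steps away from zero. For unbounded $A$, each iteration amplifies high frequencies and so forces smaller steps. The algorithm may then stall before it reaches a solution.

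We determine how much smoothness prevents this. Smoothness of order $k$ is measured by $(A^*A)^{k/2}$ and compared with $\mu_1\cdots\mu_k$, where $1\le\mu_1\le\mu_2\le\cdots$. For the problems described in Assumption 1 below, the decisive condition is

$$\sum_{k=1}^\infty \mu_k^{-2}=\infty. \tag{1.5}$$

- Under (1.5), algorithm (1.2) converges weakly with the steps (1.4), and also with the steps (1.3) when $s=1$ (Theorem 1). The theorem of [16] is the case of constant $\mu_k$.
- If (1.5) fails, there is one such problem, with directed mappings, on which (1.2) with $\alpha_n=1$ fails for *every* real sequence $\{\gamma_n\}$ (Theorem 2).
- For linear equations and the steps (1.4), with a small first step, we obtain a necessary and sufficient condition for each individual smooth initial error. Condition (1.5) is also sharp for steepest descent with exact line search (Theorem 3).
- Some algorithm built from evaluations of $A,A^*,U_i,T_j$ solves all these problems if and only if $\sum\mu_k^{-1}=\infty$ (Theorem 4).

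For $\mu_k=k^\sigma$ the two thresholds are $\sigma\le1/2$ and $\sigma\le1$. In particular, analytic data ($\sigma=1$) suffice for some explicit algorithm, but not for (1.2).

Series of this type come from the Denjoy–Carleman theorem [11] and from Nussbaum's quasi-analytic vectors [14]. The closest earlier work known to us is that of Caruso and Michelangeli [4, 5]. They studied conjugate gradients and Krylov solvability for linear equations with unbounded operators, under smoothness conditions of this kind. Theorem 4 is near to that work and is assembled from classical tools. The main new results are Theorems 1–3.

## 2 Preliminary and Notation

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A mapping $V$ with a fixed point is *$\tau$-demicontractive* ($\tau<1$) if

$$\langle x-Vx,x-z\rangle\ge\frac{1-\tau}{2}\|x-Vx\|^2\quad\text{for all }x\text{ and all }z\in\mathrm{Fix}(V). \tag{2.1}$$

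It is *directed* if $\tau=-1$, that is, if $\langle x-Vx,Vx-z\rangle\ge0$. A mapping $G$ with domain $D(G)$ is *demiclosed at zero* if $x_n\in D(G)$, $x_n\rightharpoonup x$ and $Gx_n\to0$ imply $x\in D(G)$ and $Gx=0$.

From now on $A$ is closed and densely defined. Let $E_1$ consist of the vectors in the domain of every power of $A^*A$, and define $E_2$ in the same way from $AA^*$. For $k\ge0$ put

$$|x|_k=\|(A^*A)^{k/2}x\|\quad(x\in E_1),\qquad |y|_k=\|(AA^*)^{k/2}y\|\quad(y\in E_2).$$

By polar decomposition, $AE_1\subseteq E_2$ and $A^*E_2\subseteq E_1$. Together with the spectral theorem and Hölder's inequality, it also gives

$$|Ax|_k=|x|_{k+1},\qquad |A^*y|_k=|y|_{k+1},\qquad |y|_1\le\|y\|^{1-1/k}|y|_k^{1/k}, \tag{2.2}$$

the last for $k\ge1$.

Fix $\mu=\{\mu_k\}$ with $1\le\mu_1\le\mu_2\le\cdots$, and set $M_0=1$, $M_k=\mu_1\cdots\mu_k$. Then $M_kM_l\le M_{k+l}$. A vector $x$ of $E_1$ or $E_2$ is *$\mu$-regular* if $\sup_k|x|_k/M_k<\infty$. A self-mapping $V$ of $H_l$ ($l=1,2$) is *$\mu$-regular* if $VE_l\subseteq E_l$ and there is $K$ such that

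$$|Vx|_k\le K\big(|x|_k+(1+\|x\|)M_k\big)\qquad(x\in E_l,\ k\ge0). \tag{2.3}$$

This is a growth condition and implies no continuity. It holds in the following cases.

- $A$ is bounded, $\mu_k\equiv\max\{1,\|A\|\}$ and $V$ is demicontractive, since (2.1) gives linear growth.
- $Vx=c(x)x+\sum_{l=1}^dc_l(x)b_l$, where the $b_l$ are $\mu$-regular, $c$ is bounded and the $c_l$ grow at most linearly. This covers constant mappings and projections onto balls and half-spaces with regular value, center or normal.
- $A$ is self-adjoint and diagonal, and each coordinate of $Vx$ is at most $K$ times the same coordinate of $x$ in absolute value. This covers thresholding and clipping.

We need two classical facts.

**Lemma 1 [Carleman, M. Riesz; see [2]].**
*(i) For $c_k\ge0$ one has $\sum_k(c_1\cdots c_k)^{1/k}\le e\sum_kc_k$.*

*(ii) If a finite measure $\sigma$ on $\mathbb R$ has all moments and $\sum_{k\ge1}(\int t^{2k}d\sigma)^{-1/(2k)}=\infty$, then the polynomials are dense in $L^2(\sigma)$.*

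**Lemma 2.** *If (1.5) fails, there is a nondecreasing sequence $\mu'$ with $1\le\mu'_k\le\mu_k$ for which (1.5) also fails and $\mu'_k/k$ is nonincreasing.*

*Proof.* Put $\mu'_n=\min_{k\le n}n\mu_k/k$. Then $\mu'_{n+1}=\min\{(n+1)\mu'_n/n,\ \mu_{n+1}\}$, which gives the bounds and both monotonicity statements. Grouping the indices $k$ dyadically, we get

$$\sum_n(\mu'_n)^{-2}\le\sum_{i\ge0}\frac{4^{i+1}}{\mu_{2^i}^2}\sum_{n\ge2^i}\frac1{n^2}\le8\sum_{i\ge0}\frac{2^i}{\mu_{2^i}^{2}}.$$

The last series converges by Cauchy's condensation test. □

Since $\mu'$-regularity implies $\mu$-regularity, in counterexamples we may assume that $\mu_k/k$ is nonincreasing. In that case, for $k\ge1$,

$$M_k\ge\mu_k^k\,k!/k^k\ge(\mu_k/e)^k. \tag{2.4}$$

## 3 Weak Convergence Theorem

Let $F=\bigcap_i\mathrm{Fix}(U_i)$, and let $\mathcal S\subseteq D(A)$ be the solution set of (1.1).

**Assumption 1.** The problem and the starting point satisfy the following conditions.

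- $\mathcal S\neq\emptyset$, each $U_i$ is $\nu$-demicontractive and each $T_j$ is $\tau$-demicontractive.
- Each $I-U_i$ and each $(I-T_j)A$ is demiclosed at zero.
- $F\cap D(A)$ is dense in $F$.
- $x_0$, the $U_i$ and the $T_j$ are $\mu$-regular.

The graph of $A$ is weakly closed. Hence $(I-T_j)A$ is demiclosed at zero if $I-T_j$ is, provided that either $A$ is bounded or $\{y:\|y-T_jy\|\le\eta\}$ is bounded for some $\eta>0$.

Under Assumption 1, the iterates (1.2) are well defined and lie in $E_1$. By (2.1), $A^*r_n=0$ forces $r_n=0$, so (1.3) is well defined too.

The next lemma replaces the lower bound on the steps that a bounded operator would supply.

**Lemma 3.** *Let Assumption 1 and (1.5) hold. Let $\{x_n\}$ be generated by (1.2) with $\{\alpha_n\}$ bounded and $\gamma_n>0$. Suppose that, for some $\kappa>0$ and $n_0\ge1$,*

$$\gamma_n\ge\min\Big\{\gamma_{n-1},\ \kappa\,\frac{\|r_n\|^2+4^{-n}}{\|A^*r_n\|^2}\Big\}\qquad(n\ge n_0). \tag{3.1}$$

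*Then $\sum\gamma_n=\infty$.*

*Proof.* We first bound the growth of the higher norms. Define

$$N_n(k)=\max_{J\subseteq\{0,\dots,n-1\}}M_{k+2|J|}\prod_{l\in J}\gamma_l .$$

This quantity is nondecreasing in $k$, and

$$N_n(k)\ge M_k,\qquad N_n(l)M_k\le N_n(k+l),\qquad N_{n+1}(k)=\max\{N_n(k),\gamma_nN_n(k+2)\}.$$

Suppose $|x_n|_k\le cN_n(k)$ for all $k$, with $c\ge1$. By (2.2) and (2.3),

$$|r_n|_k\le(1+3K)cN_n(k+1),\qquad |u_n|_k\le(2+3K)cN_{n+1}(k),$$

$$|x_{n+1}|_k\le(1+|\alpha_n|+3K|\alpha_n|)(2+3K)cN_{n+1}(k).$$

By induction there is $C\ge1$ such that

$$|r_n|_k\le C^{n+1}N_n(k+1)\qquad\text{for all }n,k. \tag{3.2}$$

Now assume $\sum\gamma_n<\infty$. Let $D=\max\{1,4e^2C^2/\kappa\}$, and for $L\ge1$ put

$$\Phi(L)=\sum_{l\ge0}\log_+(eD\gamma_lL^2),\qquad\Psi(L)=\#\{k:\mu_k\le L\}.$$

Termwise integration gives

$$\int_1^\infty\frac{\Phi(L)}{L^3}\,dL\le\frac{eD}2\sum_l\gamma_l<\infty,\qquad\int_1^\infty\frac{\Psi(L)}{L^3}\,dL=\frac12\sum_k\mu_k^{-2}=\infty .$$

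Hence there are arbitrarily large $L$ with

$$\Psi(L)\ge3\Phi(L)+\log L+2. \tag{3.3}$$

Fix such an $L$, so large that $\gamma_l\ge1/(DL^2)$ for $l<n_0$. We show that this inequality holds for every $l$, which contradicts $\sum\gamma_n<\infty$.

Let $n\ge n_0$ and suppose it holds for all $l<n$. Each of these $l$ contributes at least $1$ to $\Phi(L)$, so $n\le\Phi(L)$. Put $k=\lfloor\Phi(L)+\log L\rfloor+1$. Then $k\ge n+1$, and $k+1+2n\le\Psi(L)$ by (3.3). Thus $M_l\le L^l$ for $l\le k+1+2n$, and

$$N_n(k+1)\le L^{k+1}\prod_{l<n}\max\{1,\gamma_lL^2\}\le L^{k+1}e^{\Phi(L)}\le(eL)^k .$$

By (3.2), $|r_n|_k\le(eCL)^k$. Let $\sigma_n=(\|r_n\|^2+4^{-n})^{1/2}$, so that $\sigma_n\ge2^{-k}$. From (2.2),

$$\|A^*r_n\|=|r_n|_1\le\sigma_n^{1-1/k}\,eCL\le2eCL\,\sigma_n .$$

Both terms of the minimum in (3.1) are therefore at least $1/(DL^2)$, and the induction is complete. □

**Theorem 1.** *Let Assumption 1 and (1.5) hold. Let $0<\rho<1-\tau$ and $\{\alpha_n\}\subseteq[\epsilon,1-\nu-\epsilon]$ for some $\epsilon>0$. Suppose that the steps are given by (1.4), or that $s=1$ and they are given by (1.3). Then the sequence (1.2) converges weakly to a point of $\mathcal S$.*

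*Proof.* Write $v_n=(I-U_{\mathrm i(n)})u_n$. Let $\eta_n=\rho\gamma_{-1}4^{-n}$ for rule (1.4) and $\eta_n=0$ for rule (1.3). In both cases

$$\|x_n-u_n\|^2\le\rho\gamma_n\|r_n\|^2+\eta_n .$$

For $z\in\mathcal S$, inequality (2.1) gives

$$\|u_n-z\|^2\le\|x_n-z\|^2-(1-\tau-\rho)\gamma_n\|r_n\|^2+\eta_n,$$

$$\|x_{n+1}-z\|^2\le\|u_n-z\|^2-\frac{2\epsilon^2}{1-\nu}\langle v_n,u_n-z\rangle,$$

where $\langle v_n,u_n-z\rangle\ge\frac{1-\nu}2\|v_n\|^2$. Hence $\lim\|x_n-z\|$ exists and

$$\sum_n\gamma_n\|r_n\|^2<\infty,\qquad\sum_n\langle v_n,u_n-z\rangle<\infty. \tag{3.4}$$

It follows that $v_n\to0$, $x_n-u_n\to0$ and $x_{n+1}-x_n\to0$. By Opial's argument, at most one weak cluster point of $\{x_n\}$ lies in $\mathcal S$.

For $n\ge s$ put $R_n=\max_{n-s<l\le n}\|r_l\|$. If $x_{n_k}\rightharpoonup x$, then $x_{n_k+d}\rightharpoonup x$ and $u_{n_k+d}\rightharpoonup x$ for each fixed integer $d$. Passing to a subsequence with $n_k$ constant modulo $ps$ and using demiclosedness, we obtain

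$$x\in F,\qquad\text{and}\quad x\in\mathcal S\ \text{ if }\ R_{n_k}\to0. \tag{3.5}$$

Let $\eta>0$. If $R_n\ge\eta$, there is $l\in(n-s,n]$ with $\|r_l\|\ge\eta$. Under either rule, $\gamma_n\le\gamma_l\le\gamma_l\|r_l\|^2/\eta^2$. Each $l$ serves at most $s$ values of $n$, so (3.4) yields

$$\sum_{n:\,R_n\ge\eta}\gamma_n(1+\|r_n\|)<\infty. \tag{3.6}$$

*One cluster point is a solution.* Suppose $R_n\ge\eta>0$ for all large $n$. Then $\sum\gamma_n<\infty$ by (3.6). On the other hand, (3.1) holds for large $n$ with $\kappa=\rho/2$. This is clear for (1.4), and for (1.3) it follows from $\|r_n\|=R_n\ge\eta$. So Lemma 3 gives a contradiction, and

$$\liminf_nR_n=0. \tag{3.7}$$

By (3.5), exactly one weak cluster point lies in $\mathcal S$. Call it $z$.

*There is no other cluster point.* Fix $w\in F\cap D(A)$ and put $\varphi_n=\langle x_n-z,w-z\rangle$. Since $\langle v_n,u_n-w\rangle\ge0$,

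$$\varphi_n-\varphi_{n+1}\le\gamma_n\|r_n\|\,\|A(w-z)\|+\alpha_n\langle v_n,u_n-z\rangle .$$

Let $\delta>0$. There is $\eta>0$ such that, for large $n$, $\varphi_n\ge\delta$ implies $R_n\ge\eta$. Otherwise (3.5) would give a cluster point in $\mathcal S$ different from $z$. By (3.4) and (3.6),

$$\sum_{n:\,\varphi_n\ge\delta}(\varphi_n-\varphi_{n+1})_+<\infty .$$

Thus $\varphi_n$ descends from above $2\delta$ to below $\delta$ only finitely often. Since $\liminf\varphi_n\le0$ and $\delta$ is arbitrary, $\limsup\varphi_n\le0$.

Every weak cluster point $x$ therefore satisfies $\langle x-z,w-z\rangle\le0$ for all $w\in F\cap D(A)$. As $x\in F$, density allows us to let $w\to x$, and so $x=z$. □

*Remark 1.* Let $A\ne0$ be bounded and $0<\gamma<(1-\tau)/\|A\|^2$. With $\gamma_{-1}=\gamma$ and $\rho=\gamma\|A\|^2$, rule (1.4) gives $\gamma_n\equiv\gamma$. The last two conditions of Assumption 1, and (1.5), hold with constant $\mu_k$. So Theorem 1 contains [16, Theorem 1].

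## 4 Necessity of the Condition

We now show that no other step rule can weaken (1.5). In the construction, the discontinuous mapping $U$ carries a small bump to ever higher frequencies. The bump allows $T$ to return a rough residual without violating (2.3).

**Theorem 2.** *Suppose that (1.5) fails. There is a problem in $\ell^2$ satisfying Assumption 1, with $p=s=1$, directed mappings and $\mathcal S=\{0\}$, that has the following property. For $\alpha_n\equiv1$ and every real sequence $\{\gamma_n\}$, the point $0$ is not a weak cluster point of (1.2).*

*Proof.* By Lemma 2, we may assume that $\mu_k/k$ is nonincreasing. Put $t_n=\mu_{n+1}/e$ for $n\ge0$, and $\Gamma=\sum t_n^{-2}<\infty$. Label an orthonormal basis as $h$, $a_l$ ($l\ge1$), $c_n$ and $g_n$ ($n\ge0$). Let $A$ be the self-adjoint diagonal operator with

$$Ah=h,\qquad Aa_l=a_l,\qquad Ac_n=t_nc_n,\qquad Ag_n=t_ng_n .$$

Note that $A\ge I/e$. Let $P$ be the orthogonal projection onto the closed span of $h$ and the $c_n$, and $Q$ that onto the closed span of the $g_n$.

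*The mapping $U$.* Put

$$\delta_n=2\Big(\sum_{i\ge n}t_i^{-2}\Big)^{1/2},\qquad w_n=\delta_nh+\sum_{i\ge n}2^{n-i}t_i^{-1}c_i .$$

The $w_n$ are distinct and nonzero, and $w_n\to0$. Since $t_{n+1}\le2t_n$, we have $\delta_n\le3\delta_{n+1}$. Hence

$$\langle w_n-w_{n+1},w_{n+1}\rangle=\frac{4t_n^{-2}\delta_{n+1}}{\delta_n+\delta_{n+1}}-2\sum_{i>n}4^{n-i}t_i^{-2}\ge t_n^{-2}-\tfrac23t_n^{-2}>0. \tag{4.1}$$

For $k\ge1$, (2.4) gives

$$t_i^k\le M_k\max\{1,((i+1)/k)^k\}\le M_ke^{(i+1)/e}.$$

As $e^{1/e}<2$, the vector $w_0$ is $\mu$-regular. Comparing coordinates, $|w_{n+1}|_k\le2|w_n|_k$. Define

$$Ux=\begin{cases}x-Px+w_{n+1}&\text{if }Px=w_n\text{ for some }n,\\ x-Px&\text{otherwise.}\end{cases}$$

Then $\mathrm{Fix}(U)=\ker P$, in which $D(A)\cap\ker P$ is dense. The mapping $U$ is directed by (4.1), and $|Ux|_k\le3|x|_k$. Along any sequence on which $x-Ux\to0$ we have $Px\to0$, so $I-U$ is demiclosed at zero.

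*The mapping $T$.* Put

$$\varepsilon_l=\min\Big\{\frac14,\frac{4^{-l}}{16\,l^2\Gamma}\Big\},\qquad\beta_l=2^{-l-1}\sqrt{\varepsilon_l}.$$

Say that $x\in D(A)$ has *type* $(n,l)$ if

- $Px=w_n$ and $\langle x,g_n\rangle=0$;
- $l$ is the least index with $|\langle x,a_l\rangle|\ge2^{-l-1}$;
- $\|Qx\|\ge l-1$.

For such $x$ set

$$r(x)=\varepsilon_l2^{-l}\,\mathrm{sgn}\langle x,a_l\rangle\,a_l+\beta_lg_n,\qquad T(Ax)=Ax-r(x).$$

At all other points set $Ty=0$. Then $\mathrm{Fix}(T)=\{0\}$, and $T$ is directed because

$$\langle r(x),Ax\rangle\ge\tfrac12\varepsilon_l4^{-l}\ge\|r(x)\|^2 .$$

For $x\in E_1$ of type $(n,l)$ we have $\langle Ax,c_n\rangle=1$. Therefore $|r(x)|_k\le1+t_n^k\le M_k+|Ax|_k$, and $T$ is $\mu$-regular.

On a bounded set only finitely many values of $l$ occur, so $\|r(x)\|$ is bounded away from zero there. At points without a type, $\|(I-T)Ax\|\ge\|x\|/e$. Hence $(I-T)A$ is demiclosed at zero.

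*The iterates.* Take the $\mu$-regular point $x_0=w_0+\sum_l2^{-l}a_l$, which has type $(0,1)$. We claim that $x_n$ has a type $(n,l_n)$, that $\langle x_n,g_i\rangle=0$ for $i\ge n$, and that $\langle x_n,a_l\rangle=2^{-l}$ for $l>l_n$.

Assume this up to time $n$, and write $l=l_n$. The next iteration does three things:

- it changes the $a_l$-coordinate by $\pm\gamma_n\varepsilon_l2^{-l}$;
- it sets the $g_n$-coordinate to $-\gamma_nt_n\beta_l$;
- it replaces $w_n$ by $w_{n+1}$.

If $|\langle x_{n+1},a_l\rangle|\ge2^{-l-1}$, then $x_{n+1}$ has type $(n+1,l)$. Otherwise let $J=\{i\le n:l_i=l\}$. The $a_l$-coordinate has moved by at least $2^{-l-1}$, so $\sum_{i\in J}|\gamma_i|\ge1/(2\varepsilon_l)$. By the Cauchy–Schwarz inequality,

$$\|Qx_{n+1}\|^2\ge\beta_l^2\sum_{i\in J}\gamma_i^2t_i^2\ge\frac{\beta_l^2}{4\varepsilon_l^2\Gamma}\ge l^2 .$$

Thus $x_{n+1}$ has type $(n+1,l+1)$, and the claim follows.

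If $l_n$ is eventually equal to some $l$, then $|\langle x_n,a_l\rangle|\ge2^{-l-1}$ for all large $n$. Otherwise $\|x_n\|\to\infty$. In neither case is $0$ a weak cluster point. □

## 5 Linear Equations

Take $p=s=1$, $U=I$ and $T\equiv b$. Then $\tau=-1$, and (1.2) is the iteration

$$x_{n+1}=x_n-\gamma_nA^*(Ax_n-b). \tag{5.1}$$

Rule (1.3) with $\rho=1$ is the minimal error method. For $A=C^{1/2}$, with $C$ positive and self-adjoint, it is steepest descent with exact line search for $Cw=b$, written in the variable $x=C^{1/2}w$.

**Theorem 3.** *Suppose $Ax=b$ is solvable, $z$ is the solution nearest to $x_0$, and $0\neq x_0-z\in E_1$. Put*

$$\Sigma=\sum_{n\ge1}\|(A^*A)^n(x_0-z)\|^{-1/n}.$$

*(i) If $\Sigma=\infty$ and $0<\rho<2$, then $x_n\to z$ in norm under either of the rules (1.3) and (1.4).*

*(ii) If $\Sigma<\infty$, then $\{x_n\}$ does not converge weakly to a solution for any positive nonincreasing steps with $\gamma_0\|A^*r_0\|^2<\|r_0\|^2$.*

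*(iii) For every $\mu$ violating (1.5), there are a self-adjoint $A\ge I/2$ and a $\mu$-regular $x_0$ such that, for $b=0$, rule (1.3) with $\rho=1$ gives weak convergence to a point that is not a solution.*

*Proof.* By translation we may take $z=0$ and $b=0$. Then every $x_n$ is orthogonal to $\ker A$. Write $B=A^*A$.

(i) The numbers $|x_0|_k$ are positive and log-convex. Hence $\mu_k=\max\{1,|x_0|_k/|x_0|_{k-1}\}$ is nondecreasing, and $x_0$ is $\mu$-regular. If (1.5) failed, Lemma 1(i) would give $\sum_k|x_0|_k^{-2/k}<\infty$, contrary to $\Sigma=\infty$. So Theorem 1 applies and $x_n\rightharpoonup0$.

For norm convergence we use a device from [10]. If some $r_n$ vanishes, then $x_n=0$ and we are done. Otherwise, by (3.7), for each $k$ there are arbitrarily large $l$ with $\|r_l\|\le\|r_i\|$ for $k\le i<l$. For these $l$,

$$|\langle x_k-x_l,x_l\rangle|=\Big|\sum_{i=k}^{l-1}\gamma_i\langle r_i,r_l\rangle\Big|\le\sum_{i\ge k}\gamma_i\|r_i\|^2 .$$

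Letting $l\to\infty$ and then $k\to\infty$, we get $\lim\|x_n\|=0$ from (3.4).

(ii) We have $x_n=q_n(B)x_0$ with $q_n(\lambda)=\prod_{k<n}(1-\gamma_k\lambda)$. For $\lambda\ge2/\gamma_{n-1}$, monotonicity of the steps gives $|q_n(\lambda)|\ge(\gamma_{n-1}\lambda/2)^n$. Splitting the spectrum at $2/\gamma_{n-1}$, we obtain

$$\|B^nx_0\|\le(2/\gamma_{n-1})^n(\|x_n\|+\|x_0\|).$$

If $\{x_n\}$ converges weakly, it is bounded, and so $\sum\gamma_n<\infty$. The condition on $\gamma_0$ shows that $x_0$ has a nonzero spectral component in $(0,1/\gamma_0)$. On that interval $q_n$ decreases to a positive limit. Hence the weak limit is not in $\ker A$.

(iii) Assume again that $\mu_k/k$ is nonincreasing. Let $A$ be multiplication by $t$ in $L^2(1/2,\infty)$, and put

$$x_0(t)=\frac1{1+t}\,\inf_{k\ge0}\frac{M_k}{t^k}>0 .$$

Then $|x_0|_k\le M_k$. Set $\theta_n=1/\gamma_n$ and

$$f_n=r_0\prod_{k<n}(t^2-\theta_k),\qquad h_n=\|f_n\|^2 .$$

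Since $f_n$ is a nonzero multiple of $r_n$, we have $\theta_n=\langle Bf_n,f_n\rangle/h_n$. We shall show that $\theta_n$ is of order $\mu_n^2$.

For $n\ge1$, the infimum above equals $M_n/\mu_n^n$ at $t=\mu_n$. By (2.4), $r_0=tx_0\ge e^{-n}/3$ on $[\mu_n/2,\mu_n]$. A monic polynomial $q$ of degree $n$ satisfies

$$\int_J q^2\ge\frac{|J|^{2n+1}}{(2n+1)16^n}$$

on every interval $J$, by comparison with the Legendre polynomial. Substituting $\lambda=t^2$, we find a constant $c>0$ with

$$h_n\ge(c\mu_n^2)^{2n}\qquad(n\ge1). \tag{5.2}$$

Next, $f_{n+1}=(B-\theta_n)f_n$ is orthogonal to $f_n$. Hence

$$h_{n+1}=\langle Bf_{n+1},f_n\rangle=\langle f_{n+2},f_n\rangle .$$

Applying the Cauchy–Schwarz inequality to each expression shows that $h_{n+1}/h_n\le\theta_n\theta_{n+1}$ and that $h_{n+1}/h_n$ is nondecreasing. The latter observation goes back to Akaike [1]. With (5.2) we obtain, for some $c'>0$,

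$$\theta_n\theta_{n+1}\ge(h_n/h_0)^{1/n}\ge c'\mu_n^4\qquad(n\ge1). \tag{5.3}$$

We claim that $\theta_n\le\Lambda_n:=C\mu_n^2$ for $n\ge1$, if $C\ge\theta_0$ is large enough. Suppose $\theta_k\le\Lambda_n$ for all $k<n$. Then $|t^2-\theta_k|\le t^2$ whenever $t^2\ge\Lambda_n/2$. Using (5.2) and $\mu_{4n+2}\le6\mu_n$, we get

$$\theta_n-\frac{\Lambda_n}2\le\frac1{h_n}\int_{t^2\ge\Lambda_n/2}t^{4n+4}x_0^2\,dt\le\frac{(2/\Lambda_n)^{2n}M_{4n+2}^2}{h_n}\le\Big(\frac{2\cdot6^4}{cC}\Big)^{2n}6^4\mu_n^4 .$$

Since $\mu_n\le n\mu_1$, one sufficiently large $C$ makes the right side at most $\Lambda_n/2$ for all $n\ge1$. This proves the claim.

Now (5.3) gives $\theta_n\ge c'\mu_n^2/(4C)$, so $\sum\gamma_n<\infty$. Thus $x_n(t)$ tends pointwise to $x_0(t)\prod_k(1-\gamma_kt^2)$, which is nonzero almost everywhere. Since $\|x_n\|$ is nonincreasing, this function is also the weak limit. □

## 6 Other Explicit Algorithms

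Call an algorithm *explicit* if each iterate is obtained from $x_0$ by finitely many linear combinations and evaluations of $A,A^*,U_i,T_j$. The coefficients may be chosen in any way.

One such algorithm uses the standard reformulation of (1.1) on the graph of $A$. With $B=A^*A$, $0<\alpha<1-\nu$ and $0<\beta<1-\tau$, it reads

$$\begin{cases}u_n=x_n-\alpha(I-U_{\mathrm i(n)})x_n,\\ y_n=Ax_n-\beta(I-T_{\mathrm j(n)})Ax_n,\\ f_n=u_n+A^*y_n,\qquad x_{n+1}=q_n(B)f_n.\end{cases} \tag{6.1}$$

Here $q_n$ is a polynomial of least degree with $\|(I+B)q_n(B)f_n-f_n\|\le2^{-n}$. It can be found by least squares.

**Theorem 4.** *(i) If $\sum\mu_k^{-1}=\infty$ and Assumption 1 holds, then (6.1) is well defined and converges weakly to a point of $\mathcal S$.*

*(ii) If $\sum\mu_k^{-1}<\infty$, there is a linear equation satisfying Assumption 1 for which no explicit algorithm has a solution as a weak cluster point.*

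*Proof.* (i) Consider the vectors $x$ such that $|x|_k\le CM_{k+d}$ for all $k$, with $C$ and $d$ depending on $x$. This class contains $x_0$, and it is preserved by linear combinations and by $A,A^*,U_i,T_j$. So $(I+B)f_n$ belongs to it.

Let $\sigma$ be the symmetric measure on $\mathbb R$ whose image under $t\mapsto t^2$ is the spectral measure of $B$ at $(I+B)f_n$. Then

$$\int t^{2k}d\sigma\le(CM_d\,\mu_{k+d}^k)^2 .$$

By Lemma 1(ii), the function $(1+t^2)^{-1}$ is a limit of polynomials in $L^2(\sigma)$. By symmetry, these may be taken even. Hence $q_n$ exists.

Let $\Pi$ be the orthogonal projection onto the graph of $A$. Put $X_n=(x_n,Ax_n)$ and $Y_n=(u_n,y_n)$. Then $\Pi Y_n=(\xi,A\xi)$ with $\xi=(I+B)^{-1}f_n$, and

$$\|X_{n+1}-\Pi Y_n\|^2=\langle(I+B)(x_{n+1}-\xi),x_{n+1}-\xi\rangle\le4^{-n}.$$

For $Z=(z,Az)$ with $z\in\mathcal S$, inequality (2.1) gives a constant $c>0$ such that

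$$\|\Pi Y_n-Z\|^2\le\|Y_n-Z\|^2\le\|X_n-Z\|^2-c\|X_n-Y_n\|^2 .$$

Therefore $\lim\|X_n-Z\|$ exists, $X_n-Y_n\to0$ and $X_{n+1}-X_n\to0$. As in (3.5), every weak cluster point of $\{X_n\}$ has the form $(x,Ax)$ with $x\in\mathcal S$. Opial's argument shows that there is only one.

(ii) Let $H_1=H_2=L^2(\mathbb R)$ and $Ax=x'+x$. Then $A^*A=AA^*=I-d^2/dt^2$. Following the classical construction of smooth bump functions [11, Section 1.3], let $b$ be the convolution of the uniform probability densities on $[-1,1]$ and on the intervals $[-2/\mu_k,2/\mu_k]$, $k\ge1$. It is nonnegative, nonzero and supported in a compact interval $J$.

The Fourier transform of the $k$th factor is at most $\min\{1,\mu_k/(2|\omega|)\}$ in absolute value. Its product with $(1+\omega^2)^{1/2}$ is therefore at most $(1+\mu_k^2/4)^{1/2}$, which is at most $\mu_k$ for all large $k$. By Plancherel's theorem, $b$ is $\mu$-regular.

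Take $U=I$, $T\equiv b$ and $x_0=0$. Assumption 1 holds. Since $A$ and $A^*$ do not enlarge supports, all iterates of an explicit algorithm vanish outside $J$, and so do their weak cluster points. But the unique solution

$$z(t)=\int_{-\infty}^te^{u-t}b(u)\,du$$

is positive to the right of $J$. □
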